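\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf Convergence of the Adaptive Subspace method\\ via a counting inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the theorem of Staerk, Kateri and Ntzoufras that the Adaptive Subspace (AdaSub) method converges almost surely to the best model under the ordered importance property (OIP). One expectation shows that the number of times a variable is left out of the search is at most quadratic in the number of times it is rejected, up to logarithmic factors. The theorem then follows by counting. No law of large numbers, martingale theorem or independence between variables is used. The apparently weaker condition OIP' of the same authors is shown to be equivalent to OIP, so the theorem is obtained at full strength. Almost sure rates of convergence follow as a by-product.
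\end{abstract}

\section{Introduction}

In a regression problem with thousands of candidate variables, a selection criterion such as the BIC can usually be optimized exactly only within small sets of variables. The Adaptive Subspace (AdaSub) method of \citet{SKN21} repeatedly draws such a set at random, finds the best model inside it, and makes the variables of that model more likely to be drawn again. Their main theorem states that, under the ordered importance property (OIP), the sampling probabilities tend to one for the variables of the globally best model and to zero for all others. In this paper we derive that theorem from a single elementary inequality.

Section~\ref{sec:background} reviews the existing proof and related work. The algorithm is recalled in Section~\ref{sec:adasub}. Section~\ref{sec:limiting} states the theorem and explains the idea of the new argument, whose scope is discussed in Section~\ref{sec:discussion}. The complete proofs are in the appendix.

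\section{Background and motivation}\label{sec:background}

\citet{SKN21} prove convergence under OIP and under a variant OIP' (Theorems 4.1 and A.6 in the arXiv version, whose numbering we use when citing them). Their argument rests on the strong law for adapted events of \citet{DF65} and has three stages. They first apply that law to show that each variable is sampled infinitely often. They apply it again, with a second filtration and three cases, to show that a limit of the conditional probability of selecting a sampled variable is also the limit of its sampling probability. Finally they compute these conditional probabilities inductively, using the independence of the draws and alternating between variables inside and outside the best model.

This is the simplest earlier proof known to us. AdaSub is also treated in the preceding dissertation of \citet{S18}; our comparison is with the article only. Later guarantees concern different update rules, as in Metropolized AdaSub \citep{SKN24}, Thompson variable selection \citep{LR23}, iterative random subspace screening \citep{TF23} and adaptive minipatch sampling \citep{LZ26}.

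From \citet{SKN21} we keep the restriction property \eqref{eq:restriction} and the plan of treating the variables in the order supplied by OIP. The strong law, the two results derived from it and the computation of conditional selection probabilities are all replaced by one observation:
\begin{center}
\textit{A variable that is rarely rejected is rarely left out.}
\end{center}
Its proof combines two familiar devices. Bounding the mean of a series with summable, history-dependent weights is in the spirit of the elementary proof of the conditional Borel--Cantelli lemma by \citet{C78}. Using an odds ratio to exchange rounds in which an option is not played for rounds in which it is played is known from the analysis of Thompson sampling \citep{AG13}. No result of any of these papers is assumed below.

\section{The Adaptive Subspace (AdaSub) method}\label{sec:adasub}

\subsection{Notation and assumptions}

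The variables are indexed by $\mathcal P=\{1,\dots,p\}$. The data are fixed and enter only through a criterion $C:\mathcal M\to\mathbb R$, where $\mathcal M$ is a family of subsets of $\mathcal P$. (For a linear model with $n$ observations, \citet{SKN21} take the subsets of size less than $n-2$.) As in their theorem, we assume throughout that the maximizer
\[
f_C(V)=\operatorname*{arg\,max}_{S\in\mathcal M,\ S\subseteq V}C(S)
\]
exists and is unique for every $V\subseteq\mathcal P$. The $C$-optimal model is $S^*=f_C(\mathcal P)$, and $s^*=|S^*|$. A maximizer remains a maximizer when competitors are removed, so
\begin{equation}\label{eq:restriction}
f_C(V)\subseteq V'\subseteq V\quad\Longrightarrow\quad f_C(V')=f_C(V).
\end{equation}
In particular,
\begin{equation}\label{eq:cover}
S^*\subseteq V\quad\Longrightarrow\quad f_C(V)=S^*.
\end{equation}

\subsection{The algorithm}

Fix $q\in(0,p)$ and $K>0$, and put $r_j^{(0)}=q/p$. In iteration $t=1,2,\dots$, AdaSub forms a set $V^{(t)}$ by including each $j\in\mathcal P$ with probability $r_j^{(t-1)}$, independently given the past, and computes $S^{(t)}=f_C(V^{(t)})$. We say that in this iteration $j$ is
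\begin{itemize}
\item \emph{accepted} if $j\in S^{(t)}$,
\item \emph{rejected} if $j\in V^{(t)}\setminus S^{(t)}$,
\item \emph{left out} if $j\notin V^{(t)}$.
\end{itemize}
Let $A_j(t)$, $R_j(t)$ and $L_j(t)$ count these three outcomes in the first $t$ iterations, so that
\begin{equation}\label{eq:total}
A_j(t)+R_j(t)+L_j(t)=t.
\end{equation}
In this notation the update rule of AdaSub is
\begin{equation}\label{eq:update}
r_j^{(t)}=\frac{q+KA_j(t)}{p+KA_j(t)+KR_j(t)}\in(0,1).
\end{equation}

\section{Limiting properties of AdaSub}\label{sec:limiting}

\begin{definition}\label{def:OIP}
The \emph{ordered importance property (OIP)} holds if the elements of $S^*$ can be listed as $k_1,\dots,k_{s^*}$ in such a way that, for $1\le i<s^*$ and all $V\subseteq\mathcal P$,
\begin{equation}\label{eq:OIP}
\{k_1,\dots,k_i\}\subseteq V\quad\Longrightarrow\quad k_i\in f_C(V).
\end{equation}
\end{definition}

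For $i=s^*$ the implication \eqref{eq:OIP} is automatic, by \eqref{eq:cover}.

\begin{theorem}[\citealp{SKN21}]\label{thm:main}
If OIP holds, then almost surely, as $t\to\infty$,
\[
r_j^{(t)}\to1\ \text{ for all } j\in S^*,\qquad
r_j^{(t)}\to0\ \text{ for all } j\in\mathcal P\setminus S^*.
\]
The same is true under the condition OIP' of Definition~\ref{def:OIP'}.
\end{theorem}

The idea is as follows. Whatever the criterion, every variable almost surely satisfies
\begin{equation}\label{eq:key}
L_j(t)=O\big((1+R_j(t))^2\log^2t\big).
\end{equation}
Here and below, asymptotic statements refer to $t\to\infty$ along a fixed run of the algorithm, and implied constants may depend on the run. Under OIP, $k_1$ is never rejected, so it is rarely left out. Hence $k_2$ is rarely rejected, so it too is rarely left out, and so on through $S^*$. A variable outside $S^*$ is then rarely accepted. Read in the other direction, \eqref{eq:key} forces such a variable to be rejected at least of the order of $\sqrt t/\log t$ times, and so its probability tends to zero.

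Section~\ref{sec:theory} carries this out. Section~\ref{sec:prime} shows that OIP' is the same condition as OIP, so that it needs no further probabilistic argument.

\section{Discussion}\label{sec:discussion}

A law of large numbers can be avoided because the counts being compared have different orders of magnitude: a power of $\log t$ against a power of $t$. A crude one-sided bound with a random constant is therefore enough. Such a bound does not identify limits strictly between zero and one, as Theorem A.3 of \citet{SKN21} can, but the convergence theorem involves no such limits.

The argument also gives more than convergence. \citet{SKN21} analyse the speed of AdaSub under a condition stronger than OIP and ask for more general results. Corollary~\ref{cor:rates} provides almost sure rates under OIP itself. These rates are asymptotic and do not prescribe a number of iterations for a given dataset. Moreover, the only property of the sampling step that we use is
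\[
P\big(j\in V^{(t+1)}\mid V^{(1)},\dots,V^{(t)}\big)=r_j^{(t)},
\]
so all results remain true under arbitrary dependence between the draws within an iteration.

\appendix
\section{Appendix}

\subsection{Theoretical details}\label{sec:theory}

\begin{lemma}\label{lem:key}
For each $j\in\mathcal P$, the bound \eqref{eq:key} holds almost surely.
\end{lemma}

\begin{proof}
We drop the subscript $j$. For $u\ge0$ put $m_u=2+A(u)+R(u)$ and $w_u=1/(m_u\log^2m_u)$, and consider the non-negative series
\[
\Xi=\sum_{u\ge0}\mathbf 1\{j\notin V^{(u+1)}\}\,\frac{r^{(u)}}{1-r^{(u)}}\,w_u .
\]
The first $u$ iterations determine $r^{(u)}$ and $w_u$. Given these iterations, the term with index $u$ has mean $r^{(u)}w_u$, and so does $\mathbf 1\{j\in V^{(u+1)}\}\,w_u$. Therefore
\[
E[\Xi]=E\Big[\sum_{u\ge0}\mathbf 1\{j\in V^{(u+1)}\}\,w_u\Big]
\le\sum_{m\ge2}\frac1{m\log^2m}<\infty,
\]
because the counter $m_u$ goes up by one each time $j$ is sampled. Hence $\Xi<\infty$ almost surely.

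Let $c=\min(q/2,K)/\max(p-q,K)>0$. By \eqref{eq:update} and the inequality $(2+A(u))(1+R(u))\ge m_u$,
\begin{equation}\label{eq:odds}
\frac{r^{(u)}}{1-r^{(u)}}=\frac{q+KA(u)}{p-q+KR(u)}
\ge c\,\frac{2+A(u)}{1+R(u)}\ge\frac{c\,m_u}{(1+R(u))^2}.
\end{equation}
For $t\ge1$, exactly $L(t)$ terms of $\Xi$ with $u<t$ are non-zero, and for these $R(u)\le R(t)$ and $m_u\le t+1$. Thus
\[
\frac{c\,L(t)}{(1+R(t))^2\log^2(t+1)}\le\Xi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} under OIP]
Fix a run in which \eqref{eq:key} holds for all $j\in\mathcal P$. Call a sequence \emph{polylogarithmic} if it is $O(\log^dt)$ for some $d$.

By \eqref{eq:OIP}, $k_i$ can be rejected only when one of $k_1,\dots,k_{i-1}$ is left out. So
\begin{equation}\label{eq:chain}
R_{k_i}(t)\le\sum_{l<i}L_{k_l}(t),\qquad i=1,\dots,s^*,
\end{equation}
where the sum is zero for $i=1$. If $L_{k_l}$ is polylogarithmic for all $l<i$, then so is $R_{k_i}$ by \eqref{eq:chain}, and so is $L_{k_i}$ by \eqref{eq:key}. By induction, $R_j$ and $L_j$ are polylogarithmic for every $j\in S^*$. For these $j$, \eqref{eq:total} gives $A_j(t)\sim t$, and hence
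\begin{equation}\label{eq:in}
1-r_j^{(t)}\le\frac{p+KR_j(t)}{p+KA_j(t)}\longrightarrow0 .
\end{equation}

Now let $j\notin S^*$. By \eqref{eq:cover}, $j$ can be accepted only when an element of $S^*$ is left out, so $A_j\le\sum_{k\in S^*}L_k$ is polylogarithmic. By \eqref{eq:total} and \eqref{eq:key},
\[
t\sim R_j(t)+L_j(t)=O\big((1+R_j(t))^2\log^2t\big).
\]
Thus $1+R_j(t)\ge\delta\sqrt t/\log t$ for some $\delta>0$ and all large $t$, and hence
\begin{equation}\label{eq:out}
r_j^{(t)}\le\frac{q+KA_j(t)}{p+KR_j(t)}\longrightarrow0 .
\end{equation}
This proves both limits.
\end{proof}

\subsection{The condition OIP'}\label{sec:prime}

\begin{definition}[\citealp{SKN21}]\label{def:OIP'}
For a listing $k_1,\dots,k_{s^*}$ of $S^*$ write $D_i=\{k_1,\dots,k_i\}$, with $D_0=\emptyset$. Put $N_{-1}=\emptyset$ and, for $0\le i\le s^*$,
\[
N_i=\{j\in\mathcal P:\ j\notin f_C(V)\text{ whenever }D_i\subseteq V\subseteq\mathcal P\setminus N_{i-1}\}.
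\]
The condition \emph{OIP'} holds if there is a listing such that, for $1\le i<s^*$, the implication \eqref{eq:OIP} is true for all $V\subseteq\mathcal P\setminus N_{i-1}$.
\end{definition}

The next lemma completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:equiv}
OIP' and OIP are equivalent.
\end{lemma}

\begin{proof}
Clearly OIP implies OIP'. For the converse we show by induction on $i$ that
\begin{equation}\label{eq:never}
f_C(V)\cap N_i=\emptyset\quad\text{whenever }D_i\subseteq V\subseteq\mathcal P,
\end{equation}
and obtain \eqref{eq:OIP} along the way. For $i=0$, \eqref{eq:never} is the definition of $N_0$. Let $i\ge1$, $V\supseteq D_i$ and $V'=V\setminus N_{i-1}$. By the induction hypothesis, $N_{i-1}$ meets neither $f_C(V)$ nor $f_C(\mathcal P)=S^*$. The first fact and \eqref{eq:restriction} give $f_C(V)=f_C(V')$. The second gives $D_i\subseteq V'\subseteq\mathcal P\setminus N_{i-1}$. So $f_C(V)=f_C(V')$ is disjoint from $N_i$ by the definition of $N_i$, and for $i<s^*$ it contains $k_i$ by OIP'.
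\end{proof}

\subsection{Additional results}

The following consequences are not needed for Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:rates}
Under OIP, almost surely,
\begin{align*}
\#\{u\le t:\ S^{(u)}\ne S^*\}&=O\big(\log^{2s^*}t\big),\\
1-r_{k_i}^{(t)}&=O\big(t^{-1}\log^{2i-2}t\big)&&\text{for }i=1,\dots,s^*,\\
r_j^{(t)}&=O\big(t^{-1/2}\log^{2s^*+1}t\big)&&\text{for }j\notin S^*.
\end{align*}
\end{corollary}

\begin{proof}
Let $j\in S^*$. Since $A_j(u)\sim u$, the positive ratio $(2+A_j(u))/m_u$ tends to one and is therefore bounded away from zero. The first inequality in \eqref{eq:odds} then bounds the odds from below by $c'm_u/(1+R_j(u))$, with $c'>0$ depending on the run. The last step in the proof of Lemma~\ref{lem:key} now gives $L_j(t)=O((1+R_j(t))\log^2t)$.

With \eqref{eq:chain}, induction yields $R_{k_i}(t)=O(\log^{2i-2}t)$ and $L_{k_i}(t)=O(\log^{2i}t)$. Hence $\sum_{k\in S^*}L_k(t)=O(\log^{2s^*}t)$. The three claims follow from \eqref{eq:cover}, \eqref{eq:in} and \eqref{eq:out}, respectively.
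\end{proof}

\begin{remark}
The result on partial orderings in Corollary A.8 of \citet{SKN21} is covered as well. Suppose that the requirement in OIP' is only known for $k_1,\dots,k_d\in S^*$. The proof of Lemma~\ref{lem:equiv} gives \eqref{eq:OIP} and \eqref{eq:never} for $i\le d$. Repeat the proof of Theorem~\ref{thm:main} with $D_d$ in place of $S^*$, with $N_d$ in place of $\mathcal P\setminus S^*$, and with \eqref{eq:never} in place of \eqref{eq:cover}. It shows that, almost surely, $r_j^{(t)}\to1$ for $j\in D_d$ and $r_j^{(t)}\to0$ for $j\in N_d$.
\end{remark}

\end{document}
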